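# Limit prices of the randomized dual proximal gradient in large-scale distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the multipliers returned by the asynchronous distributed dual proximal gradient. The dual problem never has a unique solution, and we ask which solution the algorithm selects. We show that the limit is random and that its mean is an electrical flow. Its mean-square distance from the synchronous limit is at most twice the initial duality gap, with Gaussian tails. The constant is sharp, and without proximal terms the variance is of the order of the gap on every graph with comparable step-sizes. For i.i.d. local costs on large networks of bounded degree, the random circulation left by the timers is asymptotically Gaussian at a fixed step-size. On the two-dimensional torus it is described by a Gaussian free field.

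## 1 Introduction

Dual methods for optimization over peer-to-peer networks return an estimate of the common decision together with a multiplier on every link. The multipliers are read as prices of agreement, and in load balancing they are the amounts to be shipped. When the nodes are driven by random timers, one would like to know whether a second run on the same data returns the same prices.

An asynchronous dual proximal gradient with exponential timers is proposed by Notarnicola and Notarstefano in [1], [2]. Their theorem concerns the dual cost, while the experiment in [1] shows the prices settling at nonzero values. Other asynchronous dual methods are analyzed in [3], [4], [5]. Rates in cost for the underlying randomized block-coordinate method are given in [6], [7]. In [8], [9] its iterates are shown to converge almost surely to a random minimizer, whose law is not described.

More is known for linear iterations. In [10] it is observed that randomized Gauss–Seidel misses the least-norm solution of an underdetermined system. Synchronous diffusion schemes for load balancing compute the electrical flow [11], whereas deterministic dimension exchange schemes in general do not [12]. For random pairwise averaging, fluctuations of the node values are studied in [13], and relaxation from random initial values in [14].

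For general convex costs, the best information we know of on the location of the limit $y_\infty$ comes from the Lyapunov function of [7], [9]. If $\gamma$ is the initial duality gap and $y^\star$ is a dual solution, it gives, in the norm weighted by the step-sizes,
$$\mathrm E\|y_\infty-y^\star\|_\alpha^2\le \|y_0-y^\star\|_\alpha^2+2\gamma .$$
This allows the noise to be as large as the prices themselves. On a ring of $n$ nodes whose two halves hold the costs $\frac12(x\mp1)^2$, the first term is at least of order $n^3$, while $\gamma=n/2$.

We make two contributions. First, on a fixed graph we identify a deterministic solution for which the distance term can be removed. The whole asynchronous trajectory stays within $O(\sqrt{\gamma\log(2/\rho)})$ of the synchronous one with probability $1-\rho$, with an absolute constant. This holds for randomized block-coordinate descent on any convex composite problem with a minimizer. We also determine the mean of the limit prices and give a sharp lower bound on their variance.

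Second, we find the asymptotic law of the circulation of the prices on large networks with i.i.d. data. The costs may be non-smooth, the constraints may be hard, and the step-size does not vanish. We prove a central limit theorem on every sequence of bounded-degree graphs, and convergence to the Gaussian free field on the torus.

Three ideas are borrowed. Adding the variational inequalities of two trajectories is a device from the numerical analysis of gradient flows [15]. Our locality argument is in the style of Harris [16]. The description of the free field as a projection of white noise is reviewed in [17].

Section 2 recalls the problem and the algorithm. Section 3 treats a fixed graph and Section 4 treats large networks. Section 5 works out three examples, and the Appendix collects the coordinate-descent inequalities that we use.

**Notation.** We write $f^*$ for the conjugate of $f$, $I_X$ for the indicator of $X$, and $\mathbf{prox}_{\alpha f}(v)$ for the minimizer of $f+\frac1{2\alpha}\|\cdot-v\|^2$. Norms without a subscript are Euclidean. For block vectors, $\langle y,u\rangle_\alpha=\sum_i y_i^Tu_i/\alpha_i$, with norm $\|\cdot\|_\alpha$. For a random block vector, $\mathrm{Var}_\alpha(y)=\mathrm E\|y-\mathrm Ey\|_\alpha^2$.

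## 2 Problem set-up and network model

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ nodes, with neighbor sets $\mathcal N_i$. The nodes solve
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x)+g_i(x).$$
All functions are proper, closed, convex and extended real-valued, and $f_i$ is $\sigma_i$-strongly convex with $\sigma_i>0$.

**Assumption 2.1 (Existence of multipliers).** There are a point $x^\star$ and vectors $v_i^\star\in\partial f_i(x^\star)$, $\mu_i^\star\in\partial g_i(x^\star)$ with $\sum_i(v_i^\star+\mu_i^\star)=0$. □

We call such a family *node multipliers*. They exist if the relative interiors of all the domains have a common point. They are unique if the $f_i$ are differentiable and the $g_i$ are indicators of half-spaces whose active normals are linearly independent, as in the experiment of [1].

Node $i$ owns the block $y_i=(\Lambda_i,\mu_i)$, where $\Lambda_i=(\lambda_i^j)_{j\in\mathcal N_i}$. Define the *net price* of an edge and the primal variables by
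$$J_{ij}=\lambda_i^j-\lambda_j^i,\qquad v_i=-\sum_{j\in\mathcal N_i}J_{ij}-\mu_i,\qquad x_i=\nabla f_i^*(v_i).$$
The dual problem is to minimize
$$\Gamma(y)=F^*(y)+G^*(y),\qquad F^*(y)=\sum_if_i^*(v_i),\quad G^*(y)=\sum_ig_i^*(\mu_i).$$

**Algorithm 1 (from [1]).** When node $i$ wakes up, it sets
$$\lambda_i^j\leftarrow\lambda_i^j+\alpha_i(x_i-x_j)\quad(j\in\mathcal N_i),\qquad \mu_i\leftarrow\mathbf{prox}_{\alpha_ig_i^*}(\mu_i+\alpha_ix_i). \tag{1}$$
Node $i$ and its neighbors then recompute their primal variables.

**Assumption 2.2 (Timers and step-sizes).** The nodes wake up at the points of independent Poisson processes of rate one. Initially $\Lambda_i=0$ and $g_i^*(\mu_i)<\infty$. The step-sizes satisfy $0<\alpha_i\le1/L_i$, where
$$L_i=\frac{|\mathcal N_i|+1}{\sigma_i}+\max_{j\in\mathcal N_i}\frac1{\sigma_j}. \qquad\square$$

Both assumptions are in force throughout. Let $y(t)$ be the state after $t$ wake-ups, with $y(0)=y_0$. The awakened nodes are i.i.d. and uniform. Let $\bar y(t)$ be the *synchronous* sequence of [2], which starts at $y_0$ and in which all nodes apply (1) simultaneously with step-sizes $\alpha_i/n$. We set
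$$\Gamma^\star=\min\Gamma,\qquad \gamma=\Gamma(y_0)-\Gamma^\star,$$
and exclude the trivial case $\gamma=0$.

**Remark 2.3.** A change $((s_j)_j,s_0)$ of block $i$ moves $v_i$ by $-s_0-\sum_js_j$ and each neighboring $v_j$ by $s_j$. Since $\nabla f_k^*$ is $1/\sigma_k$-Lipschitz, $F^*$ satisfies the block descent inequality (A.1). The constant printed in [1], [2] is different and can be too small. For $f_k=\frac12\|\cdot\|^2$ it equals $\sqrt{1+4|\mathcal N_i|}$, while the block Hessian has an eigenvalue of at least $|\mathcal N_i|+1$. □

By Lemma A.2, $y(t)$ converges almost surely to a minimizer $y_\infty$, and $\bar y(t)$ converges to a minimizer $\bar y_\infty$. Our subject is the law of $y_\infty$.

## 3 Limit prices for a fixed communication graph

### 3.1 Structure of the dual solution set

For a point $a$ at which all the costs are finite, define the local gaps
$$h_i(y)=f_i^*(v_i)+f_i(a)-v_i^Ta+g_i^*(\mu_i)+g_i(a)-\mu_i^Ta .$$

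**Lemma 3.1.** *For every $y$,*
$$h_i(y)\ge\frac{\sigma_i}2\|x_i-a\|^2,\qquad \sum_ih_i(y)=\Gamma(y)+\sum_i(f_i+g_i)(a). \tag{2}$$
*Moreover, $-\Gamma^\star$ is the primal optimal value, and $y$ minimizes $\Gamma$ if and only if its $(v_i,\mu_i)$ are node multipliers.*

*Proof.* The inequality follows from strong convexity of $f_i$ and the Fenchel–Young inequality for $g_i$. The identity follows from $\sum_i(v_i+\mu_i)=0$. For $a=x^\star$, all the $h_i$ vanish exactly when $(v_i,\mu_i)$ are node multipliers. Such a $y$ exists because, on a connected graph, every family of vectors with zero sum is the divergence of a flow. ∎

Consider the space of *circulations*
$$\mathcal C=\Big\{y:\ \mu_i=0\ \text{ and }\sum_{j\in\mathcal N_i}(\lambda_i^j-\lambda_j^i)=0\ \text{ for all } i\Big\}.$$
It contains all flows around cycles and all symmetric edge vectors, $\lambda_i^j=\lambda_j^i$. Adding an element of $\mathcal C$ does not change $\Gamma$, so the minimizer is never unique. If the node multipliers are unique, the solution set is a translate of $\mathcal C$.

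Let $\Pi$ be the projection onto $\mathcal C$ that is orthogonal for $\langle\cdot,\cdot\rangle_\alpha$. Let $\Delta_i=\Delta_i(y)$ be the change of $y$ caused by a wake-up of node $i$.

**Lemma 3.2.** *We have $\Pi y=0$ if and only if $\lambda_i^j=\alpha_i(\phi_i-\phi_j)$ for some $\phi_1,\dots,\phi_n\in\mathbb R^d$. In particular, $\sum_i\Pi\Delta_i=0$, and $\Pi\bar y(t)=0$ for all $t$.*

*Proof.* Let $u$ have edge components $u_i^j$ and no $\mu$ components. Its $\alpha$-product with a vector of the stated form is
$$\sum_i\sum_{j\in\mathcal N_i}(u_i^j)^T(\phi_i-\phi_j)=\sum_i\phi_i^T\sum_{j\in\mathcal N_i}(u_i^j-u_j^i).$$
This vanishes for all $\phi$ exactly when $u\in\mathcal C$. Hence the vectors of the stated form, with arbitrary $\mu$, make up the orthogonal complement of $\mathcal C$. By (1), $\sum_i\Delta_i$ and each synchronous increment have this form, and so does $y_0$. ∎

### 3.2 Comparison with the synchronous algorithm

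**Theorem 3.3.** *For every $t\le\infty$,*
$$\mathrm E\|y(t)-\bar y(t)\|_\alpha^2\le2\gamma .$$
*For every $\rho\in(0,1)$, with probability at least $1-\rho$,*
$$\sup_{t\ge0}\|y(t)-\bar y(t)\|_\alpha\le\sqrt\gamma\,\Big(2+7\sqrt{\log(1/\rho)}\Big).$$
*Both bounds hold for every problem in the setting of the Appendix.*

*Proof.* Let
$$V_t=\|y(t)-\bar y(t)\|_\alpha^2+2\big(\Gamma(y(t))-\Gamma^\star\big),\qquad V_0=2\gamma .$$
Condition on the first $t$ wake-ups, and write $y=y(t)$, $\bar y=\bar y(t)$, $\bar y^+=\bar y(t+1)$. Denote the decreases in cost by $\eta_i=\Gamma(y)-\Gamma(y+\Delta_i)$ and $\bar\eta=\Gamma(\bar y)-\Gamma(\bar y^+)$. They lie in $[0,\gamma]$. If node $i$ wakes up next, then $V_{t+1}-V_t=2b+2\zeta_i$, where
$$b=\tfrac12\|y-\bar y^+\|_\alpha^2-\tfrac12\|y-\bar y\|_\alpha^2,\qquad
\zeta_i=\langle y-\bar y^+,\Delta_i\rangle_\alpha+\tfrac12\|\Delta_i\|_\alpha^2-\eta_i .$$
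Apply (A.3) with $u=\bar y^+$ and (A.4) with $u=y$. This gives
$$\sum_i\zeta_i\le\Gamma(\bar y^+)-\Gamma(y)\le-nb. \tag{3}$$
Thus $V_t$ is a supermartingale. The first claim follows, using Fatou's lemma for $t=\infty$.

For the tail bound, put $R_t=\sqrt{V_t+\gamma}$ and $R=R_t$. By concavity of the square root,
$$R_{t+1}-R_t\le(b+\zeta_i)/R .$$
By (A.4), $\|\bar y^+-\bar y\|_\alpha^2\le2\bar\eta/n\le\gamma$. Consequently,
$$\|y-\bar y^+\|_\alpha\le\sqrt2R,\qquad |b|\le2R\sqrt{\bar\eta/n}. \tag{4}$$
Let $w_i$ be the $\alpha$-norm of block $i$ of $y-\bar y^+$, divided by $\sqrt2R$, so that $\sum_iw_i^2\le1$. Fix $\theta>0$ and set $z_i=\theta\zeta_i/R$. From $\|\Delta_i\|_\alpha^2\le2\eta_i$ and $\eta_i\le R^2$ we get
$$-3\theta\sqrt{\eta_i}\le z_i\le2\theta w_i\sqrt{\eta_i}. \tag{5}$$
In particular, $z_i^2\le9\theta^2\eta_i$. We claim that
$$\Xi:=\sum_i\big(e^{z_i-9\theta^2\eta_i}-1\big)\le-\frac{\theta nb}R+3\theta^2n\bar\eta. \tag{6}$$

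Suppose first that all $z_i\ge-\frac12$. Since $e^{z-z^2}\le1+z$ for $z\ge-\frac12$, we have $\Xi\le\sum_iz_i$, and (3) gives (6).

Suppose instead that $z_k<-\frac12$ for some $k$. The $k$-th term of $\Xi$ is at most $e^{-3/4}-1<-\frac12$. By (5), every exponent is at most $w_i^2/9$, so the other terms add up to at most $e^{1/9}-1<\frac18$. Hence $\Xi<-\frac38$. By (4), the right-hand side of (6) is at least $-2r+3r^2\ge-\frac13$, where $r=\theta\sqrt{n\bar\eta}$. This proves (6).

Averaging over the awakened node, we obtain
$$\mathrm E\,e^{\theta(R_{t+1}-R_t)-9\theta^2\eta_i-3\theta^2\bar\eta}\le e^{\theta b/R-3\theta^2\bar\eta}\,(1+\Xi/n)\le1 .$$
Along each of the two trajectories, the decreases in cost add up to at most $\gamma$. Therefore $\exp(\theta(R_t-R_0)-12\theta^2\gamma)$ is bounded above by a nonnegative supermartingale starting at one. The maximal inequality with $\theta=s/(24\gamma)$ gives
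$$\mathrm P\Big(\sup_tR_t>\sqrt{3\gamma}+s\Big)\le e^{-s^2/(48\gamma)} .$$
Take $s=7\sqrt{\gamma\log(1/\rho)}$. ∎

### 3.3 Mean and variance of the limit

Let $\beta=\min_i\min_{j\in\mathcal N_i}\alpha_j/(\alpha_i+\alpha_j)$. For equal step-sizes, $\beta=\frac12$.

**Theorem 3.4.**

*(i) There are potentials $\phi_i$ such that $\mathrm E\lambda_i^j(\infty)=\alpha_i(\phi_i-\phi_j)$. Thus the mean net prices form an electrical flow with conductances $\alpha_i+\alpha_j$. If the node multipliers are unique, then $\mathrm Ey_\infty=\bar y_\infty$ is the minimizer nearest to $y_0$ in $\|\cdot\|_\alpha$, and $y_\infty-\bar y_\infty=\Pi y_\infty$.*

*(ii) For every $u\in\mathcal C$,*
$$\mathrm E\langle u,y_\infty\rangle_\alpha^2=\frac1n\sum_{t\ge0}\sum_i\mathrm E\Big(\sum_{j\in\mathcal N_i}(u_i^j)^T\big(x_i(t)-x_j(t)\big)\Big)^2. \tag{7}$$

*(iii) If the $x_i(0)$ are not all equal, then $0<\mathrm{Var}_\alpha(y_\infty)\le2\gamma$. If all $g_i=0$, then*
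$$\beta\gamma\le\mathrm{Var}_\alpha(y_\infty)\le2\gamma. \tag{8}$$

The case $g_i=0$ still allows constraints and non-smooth terms inside the $f_i$.

*Proof.* By Lemma 3.2, $\Pi y(t)$ is a martingale starting at zero. By (A.2), its squared increments add up to at most $2\gamma$. It therefore converges in $L^2$, and orthogonality of the increments gives (7).

By Theorem 3.3, $y_\infty$ is square integrable. Since $\Pi\,\mathrm Ey_\infty=0$, Lemma 3.2 provides the potentials. If the node multipliers are unique, the solution set is $\bar y_\infty+\mathcal C$. The rest of (i) then follows from $\Pi\bar y_\infty=\Pi y_0=0$.

The upper bounds in (iii) follow from Theorem 3.3, because $\bar y_\infty$ is deterministic. For the lower bounds, project $\Delta_i$ onto the symmetric edge vectors, which form a subspace of $\mathcal C$. On the edge $\{i,j\}$, the pair $(s,0)$ projects to $\frac{\alpha_j}{\alpha_i+\alpha_j}(s,s)$, whose squared norm is $\frac{\alpha_j}{\alpha_i+\alpha_j}\|s\|^2/\alpha_i$. Hence
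$$\mathrm{Var}_\alpha(y_\infty)\ge\mathrm E\|\Pi y_\infty\|_\alpha^2\ge\beta\sum_{t\ge0}\mathrm E\|\Lambda(t+1)-\Lambda(t)\|_\alpha^2. \tag{9}$$
The term $t=0$ is positive if the $x_i(0)$ are not all equal.

If all $g_i=0$, then $\mu\equiv0$, and convexity gives $\eta_i\le-\nabla F^*(y)^T\Delta_i=\|\Delta_i\|_\alpha^2$. The decreases in cost add up to $\gamma$, so the sum in (9) is at least $\gamma$. ∎

**Remark 3.5 (Net prices).** The randomness persists when the two multipliers of an edge are merged. Take $g_i=0$ and a common step-size $\alpha$, and suppose that each edge lies in exactly $m$ triangles. Applying (7) to the flow around each triangle gives
$$\sum_{\text{triangles }ijk}\mathrm E\|J_{ij}+J_{jk}+J_{ki}\|^2=\frac{m\alpha}2\sum_{t\ge0}\mathrm E\|y(t+1)-y(t)\|_\alpha^2\in\Big[\frac{m\alpha\gamma}2,\ m\alpha\gamma\Big],$$
where $J$ is evaluated at $y_\infty$. The violation of Kirchhoff's voltage law thus measures the initial duality gap within a factor of two. □

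## 4 Limit prices on large networks

We now let the network grow while the step-size stays fixed.

**Assumption 4.1 (Random local data).** The pairs $(f_i,g_i)$ are i.i.d. copies of a pair $(f,g)$ of random closed convex functions, independent of the timers. The function $f$ is $\sigma$-strongly convex, and $\inf f=\inf g=0$. There is a deterministic point $a$ with $\mathrm E[f(a)+g(a)]<\infty$. Assumption 2.1 holds almost surely for every $n$. Degrees are at most $D$, all step-sizes equal $\alpha\le\sigma/(D+2)$, and $y_0=0$. □

An example is the model of [1], with random quadratic costs and random half-planes, when the half-planes are drawn so as to contain the origin.

Write $y[s]$ and $x_i[s]$ for the state just before the real time $s$, and $\nu_i$ for the Poisson process of node $i$. Expectations now include the costs. Define
$$\delta_i(s)=\alpha\big(x_i[s]-x_j[s]\big)_{j\in\mathcal N_i},\qquad S_i=\mathrm E\int_0^\infty\delta_i\delta_i^T\,ds .$$

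Let $p_m=\mathrm E\min_x\sum_{i\le m}(f_i+g_i)(x)$. This sequence is superadditive and at most $m\,\mathrm E[f(a)+g(a)]$. By Fekete's lemma, $p_m/m\to\bar p:=\sup_m p_m/m<\infty$. From (A.2),
$$\sum_i\mathrm E\int_T^\infty\|\delta_i\|^2ds\le2\alpha\,\mathrm E\big[\Gamma(y[T])-\Gamma^\star\big],\qquad \sum_i\operatorname{tr}S_i\le2\alpha\bar p\,n. \tag{10}$$

The next two lemmas show that almost all the noise is produced early and locally, however slowly the network mixes.

**Lemma 4.2.** *Under Assumption 4.1, for each $\varepsilon>0$ there are $T$ and $n_0$ such that $\mathrm E[\Gamma(y[T])-\Gamma^\star]\le\varepsilon n$ on every connected graph with $n\ge n_0$ nodes and degrees at most $D$.*

*Proof.* Fix $\varepsilon'>0$ and choose $m\ge2$ with $p_l\ge(\bar p-\varepsilon')l$ for all $l\ge m$. In a rooted spanning tree, repeatedly detach a minimal subtree that consists of a node and all its remaining descendants and has at least $m$ nodes. This produces disjoint trees $C$ with $m\le|C|\le Dm$, and leaves fewer than $m$ nodes uncovered.

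Let $\Gamma_C$ be the dual function of the problem on $C$ alone. The minimum of $\Gamma_C$ over the ball $\|u\|_\alpha\le R$ lies between $-\sum_{i\in C}(f_i+g_i)(a)$ and $0$. As $R\to\infty$ it decreases to $\min\Gamma_C$, whose mean is $-p_{|C|}$. There are finitely many possible shapes of $C$. By dominated convergence, one value of $R$ makes the mean of this restricted minimum at most $-p_{|C|}+\varepsilon'$ for all of them.

Join the restricted minimizers into a vector $u$, with zeros elsewhere. Then
$$\|u\|_\alpha^2\le nR^2,\qquad \Gamma^\star\le\Gamma(u)\le0=\Gamma(y_0),\qquad \mathrm E\Gamma(u)\le-\bar pn+\bar pm+2\varepsilon'n .$$
The number $t$ of wake-ups before $T$ is Poisson with mean $nT$, so $\mathrm E[n/(n+t)]\le1/T$. Apply (A.5) conditionally on the costs and on $t$, and use $\mathrm E\Gamma^\star\ge-\bar pn$. We obtain
$$\mathrm E[\Gamma(y[T])-\Gamma^\star]\le\bar pm+2\varepsilon'n+\frac nT\Big(\frac{R^2}2+\bar p\Big).$$
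Take $\varepsilon'=\varepsilon/4$, and then $T$ and $n_0$ large. ∎

**Lemma 4.3.** *Under Assumption 4.1, for each integer $r\ge1$ there are predictable processes $\delta_i^r$ with the following properties. Each satisfies $\|\delta_i^r\|\le r$ and is determined by the ball of radius $2r$ around $i$, with its costs and timers. For every $T$,*
$$\lim_{r\to\infty}\ \sup_{\mathcal G,i}\ \mathrm E\int_0^T\|\delta_i-\delta_i^r\|^2ds=0 .$$

*Proof.* Call a sequence of wake-ups $(i_1,s_1),\dots,(i_k,s_k)$ a *chain* from $(i,s)$ if $s>s_1>\dots>s_k$ and consecutive nodes in $i,i_1,\dots,i_k$ are at distance at most two. Let $\ell_i(s)$ be the largest length of a chain. A ball of radius $k$ has at most $(D+1)^k$ nodes. Bounding the expected number of chains gives, for $s\le T$,
$$\mathrm P(\ell_i(s)\ge k)\le q_k:=\frac{((D+1)^2T)^k}{k!}.$$

A wake-up reads and changes the pairs $(v_j,\mu_j)$ only in the closed neighborhood of the awakened node. Thus $\delta_i(s)$ can be computed from the wake-ups on chains from $(i,s)$ and the costs within distance $2\ell_i(s)+1$ of $i$. The event $\ell_i(s)<r$ depends only on timers within distance $2r$. Hence
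$$\delta_i^r(s)=\delta_i(s)\,\mathbf 1\{\ell_i(s)<r,\ \|\delta_i(s)\|\le r\}$$
is predictable, bounded by $r$, and local as required.

By (2) and (A.2), a wake-up does not increase the sum of the nonnegative gaps $h_j$ over that closed neighborhood. Their maximum therefore grows by a factor of at most $D+1$. Induction on $k=\ell_i(s)$ yields
$$\max_{j\in\mathcal N_i\cup\{i\}}h_j(y[s])\le(D+1)^k\max_{\operatorname{dist}(i,j)\le2k+1}\big(f_j(a)+g_j(a)\big).$$
By (2), $\|\delta_i(s)\|^2$ is at most $8\alpha^2D/\sigma$ times the left-hand side.

Let $Y_k$ be $8\alpha^2D(D+1)^k/\sigma$ times the maximum of $(D+1)^{2k+1}$ independent copies of $f(a)+g(a)$. The timers are independent of the costs, so
$$\mathrm E\|\delta_i(s)-\delta_i^r(s)\|^2\le\sum_{k\ge0}q_k\,\mathrm E\big[Y_k\mathbf 1\{k\ge r\text{ or }Y_k>r\}\big].$$
Since $\mathrm EY_k=O((D+1)^{3k})$, we have $\sum_kq_k\mathrm EY_k<\infty$. The right-hand side therefore tends to zero, and it does not depend on $\mathcal G$, $i$ or $s$. ∎

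Let $\Sigma$ be the covariance of the minimizer of $f$. It is finite by (2). For $u\in\mathcal C$ we write $u_i=(u_i^j)_{j\in\mathcal N_i}$.

**Theorem 4.4.** *Let Assumption 4.1 hold on any sequence of connected graphs with $n\to\infty$. On each graph take a deterministic $u\in\mathcal C$ with $\max_i\|u_i\|^2\le B/n$, where $B$ is fixed, and put $\tau_n^2=\sum_iu_i^TS_iu_i$. Then, for every real $\theta$,*
$$\mathrm E\big[e^{\mathrm i\theta u^Ty_\infty}\,\big|\,\text{costs}\big]-e^{-\theta^2\tau_n^2/2}\longrightarrow0\quad\text{in }L^1 .$$
*Moreover,*
$$\frac{\alpha^2}{(D+1)^2}\lambda_{\min}(\Sigma)\,\|u\|^2\le\tau_n^2\le2\alpha\bar pB .$$

*Proof.* By Lemma 3.2, $\sum_iu_i^T\delta_i(s)=0$ at all times. Therefore
$$u^Ty_\infty=\sum_i\int_0^\infty u_i^T\delta_i\,(d\nu_i-ds),\qquad \mathrm E(u^Ty_\infty)^2=\tau_n^2 .$$
The upper bound on $\tau_n^2$ follows from (10).

With probability at least $e^{-(D+1)^2s}$, no node within distance two of $i$ has woken before time $s$. In that case $\delta_i(s)=\delta_i(0)$. The $x_j(0)$ are i.i.d. with covariance $\Sigma$, so
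$$S_i\succeq\frac{\alpha^2}{(D+1)^2}\,(I+\mathbf 1\mathbf 1^T)\otimes\Sigma. \tag{11}$$
This gives the lower bound.

For the limit law, set
$$\xi_i=u_i^T\delta_i^r,\qquad X=\sum_i\int_0^T\xi_i\,(d\nu_i-ds).$$
By the isometry for compensated Poisson integrals,
$$\mathrm E(u^Ty_\infty-X)^2\le\frac Bn\sum_i\mathrm E\Big[\int_T^\infty\|\delta_i\|^2ds+\int_0^T\|\delta_i-\delta_i^r\|^2ds\Big].$$
By (10) and Lemmas 4.2 and 4.3, this is arbitrarily small for all large $n$ once $T$, and then $r$, are large. It thus suffices to prove the claim for $X$, with $\mathrm EX^2$ in place of $\tau_n^2$ and with $T,r$ fixed.

Let $Q=\sum_i\int_0^T\xi_i^2ds$, so that $\mathrm EQ=\mathrm EX^2$. Each summand is at most $TBr^2/n$, and summands at distance greater than $4r$ are independent. Hence $\operatorname{Var}Q=O(1/n)$. The variable
$$A=\sum_i\int_0^T\big(e^{\mathrm i\theta\xi_i}-1-\mathrm i\theta\xi_i\big)ds=-\frac{\theta^2}2Q+O(n^{-1/2})$$
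is uniformly bounded. The exponential local martingale of $X$ is therefore bounded, which gives $\mathrm E[e^{\mathrm i\theta X-A}\mid\text{costs}]=1$. It follows that
$$\mathrm E\Big|\mathrm E[e^{\mathrm i\theta X}\mid\text{costs}]-e^{-\theta^2\mathrm EQ/2}\Big|\le\mathrm E\big|1-e^{-A-\theta^2\mathrm EQ/2}\big|\longrightarrow0. \qquad ∎$$

We finally take $\mathcal G=(\mathbb Z/N\mathbb Z)^2$, with unit vectors $e_1,e_2$, and identify each square face with its center $p$. Let $\omega(p)$ be the counterclockwise sum of the limit net prices around $p$. The *stream function* $H$ is the zero-mean solution of
$$\sum_{p'\sim p}\big(H(p)-H(p')\big)=\omega(p).$$
Up to an electrical flow and a translation-invariant flow, $J_{ij}$ equals $H$ on the left of the edge $(i,j)$ minus $H$ on its right. For the synchronous limit, $H=0$.

Let $H_N$ be the trigonometric polynomial on $\mathbb R^2/\mathbb Z^2$ with Fourier coefficients $N^{-2}\sum_pH(p)e^{-2\pi\mathrm ik^Tp/N}$ for $0<\|k\|_\infty<N/2$. The *Gaussian free field with covariance $K$* is the centered Gaussian field for which the pairing with a smooth zero-mean function $\varphi$, valued in $\mathbb R^d$, has variance $\int\varphi^TK(-\nabla^2)^{-1}\varphi$.

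**Theorem 4.5.** *Under Assumption 4.1 with $D=4$, the limit*
$$K=\lim_{N\to\infty}\alpha^2\,\mathrm E\int_0^\infty\big(x_{e_1}[s]-x_{-e_1}[s]\big)\big(x_{e_1}[s]-x_{-e_1}[s]\big)^Tds$$
*exists and satisfies $K\succeq\frac{2\alpha^2}{25}\Sigma$. For every $\varepsilon>0$, $H_N$ converges in law in the Sobolev space $W^{-\varepsilon,2}$ to the Gaussian free field with covariance $K$. The conditional law, given the costs, of any finite set of Fourier coefficients has the same limit in probability.*

*Proof.* All nodes have the same law, so (10) and Lemma 4.2 make $\mathrm E\int_T^\infty\|\delta_0\|^2ds$ small uniformly in large $N$. The law of $\delta_0^r$ does not depend on $N$ once $N>4r+1$. By Lemma 4.3, the matrices $S_0$ therefore form a Cauchy sequence. Thus $K$ exists, and (11) gives its lower bound. Also, $\operatorname{tr}S_i\le2\alpha\bar p$ for every $i$.

Let $\varphi$ be a real zero-mean trigonometric polynomial and let $\chi=(-\nabla^2)^{-1}\varphi$. The Laplacian on the faces has eigenvalues
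$$\kappa_k=4\sin^2(\pi k_1/N)+4\sin^2(\pi k_2/N).$$
Let $\chi_N$ be obtained by dividing the $k$-th coefficient of $\varphi$ by $N^2\kappa_k$. Then $\chi_N\to\chi$ with all derivatives. For large $N$,
$$\int H_N^T\varphi=\sum_p\omega(p)^T\chi_N(p/N)=u^Ty_\infty,$$
where $u_i^j$ is the value of $\chi_N(\cdot/N)$ on the left of $(i,j)$ minus its value on the right. These differences are antisymmetric and add up to zero around each node, so $u\in\mathcal C$. They are $O(1/N)$, so Theorem 4.4 applies.

By Taylor's formula, uniformly in $i$,
$$u_i^T\delta_i=\frac\alpha N\Big[\partial_2\chi(i/N)^T(x_{i-e_1}-x_{i+e_1})+\partial_1\chi(i/N)^T(x_{i+e_2}-x_{i-e_2})\Big]+o(1/N)\|\delta_i\| .$$
Reflection in a coordinate axis through $i$ shows that the two differences are uncorrelated. Exchanging the axes shows that they have the same covariance. Hence
$$\tau_N^2:=\sum_iu_i^TS_iu_i\longrightarrow\int\big(\partial_1\chi^TK\,\partial_1\chi+\partial_2\chi^TK\,\partial_2\chi\big)=\int\varphi^TK(-\nabla^2)^{-1}\varphi .$$
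By linearity in $\varphi$, this proves joint convergence of the Fourier coefficients, both conditionally and unconditionally.

For tightness, let $\varphi$ be a unit vector times $\cos(2\pi k^T\cdot)$ or $\sin(2\pi k^T\cdot)$, with $0<\|k\|_\infty<N/2$. Then $\|u\|^2\le2/(N^2\kappa_k)\le1/(8\|k\|^2)$. The $k$-th coefficient of $H_N$ thus has second moment $O(\|k\|^{-2})$, uniformly in $N$. So $H_N$ is bounded in mean square in $W^{-\varepsilon/2,2}$, which embeds compactly in $W^{-\varepsilon,2}$. ∎

## 5 Examples

In all three examples $g_i=0$ and $y_0=0$.

**Two nodes.** Let $f_1=\frac12(x-1)^2$ and $f_2=\frac12(x+1)^2$, with a common step-size $\alpha\le\frac13$. Here $\gamma=1$. Each wake-up multiplies $x_1-x_2$ by $q=1-2\alpha$, and a fair coin $\epsilon_t\in\{0,1\}$ decides which node records the step. Therefore
$$\lambda_1^2(\infty)=(1-q)\sum_{t\ge0}\epsilon_tq^t,\qquad \lambda_2^1(\infty)=\lambda_1^2(\infty)-1 .$$
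The law of the price is a Bernoulli convolution. It is supported on a Cantor set when $\alpha>\frac14$, and it has a density for almost every $\alpha<\frac14$ by Solomyak's theorem [18].

A direct computation gives $\mathrm{Var}_\alpha(y_\infty)=1/(2-2\alpha)$, so the lower bound in (8) is sharp as $\alpha\to0$. In the same limit, $\alpha^{-1/2}(\lambda_1^2(\infty)-\frac12)$ tends to a nondegenerate Gaussian by Lindeberg's theorem. The order $\sqrt{\log(1/\rho)}$ in Theorem 3.3 therefore cannot be improved.

**A star.** Let the center hold $f_1=\frac12(x-1)^2$ and each leaf hold $I_{\{0\}}$, so that $\gamma=\frac12$. The leaf costs are strongly convex with every parameter, so any common leaf step-size $\alpha<1$ is admissible. Each wake-up multiplies $x_1$ by a number in $(0,1)$. Hence the leaf multipliers decrease from zero, and their absolute values add up to at most one. By symmetry, each has mean at most $1/(n-1)$ in absolute value.

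With probability $1-1/n$ a leaf wakes first, and its multiplier then stays at or below $-\alpha$. Thus
$$\mathrm{Var}_\alpha(y_\infty)\ge\frac1\alpha\Big[\Big(1-\frac1n\Big)\alpha^2-\frac1{n-1}\Big].$$
This tends to $1=2\gamma$ as $n\to\infty$ and $\alpha\to1$. The constant $2$ in the mean-square bounds of Theorems 3.3 and 3.4 is therefore sharp.

**Averaging on the torus.** Let $f_i=\frac12\|x-r_i\|^2$, with $r_i$ i.i.d. of covariance $\Sigma$, so that $\bar p=\frac12\operatorname{tr}\Sigma$. With $\mathcal L$ the graph Laplacian, $x[s]=e^{-2\alpha\mathcal Ls}x[0]+M(s)$, where $M$ is a compensated Poisson integral with conditional mean zero.

The first part contributes to $K$ the matrix $\alpha\Sigma/4$ times the effective resistance between $e_1$ and $-e_1$. That resistance tends to its classical value $2-4/\pi$ on $\mathbb Z^2$.

A wake-up of node $i$ changes $x$ by a vector of squared norm at most $5\|\delta_i\|^2$. The contribution of $M$ therefore has trace at most
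$$\frac{4\alpha^2}n\,\mathrm E\int_0^\infty M^T\mathcal LM\,ds\le\frac{4\alpha^2}n\cdot\frac5{4\alpha}\sum_i\operatorname{tr}S_i\le5\alpha^2\operatorname{tr}\Sigma .$$
The free field thus has covariance
$$K=\Big(\frac12-\frac1\pi\Big)\alpha\,\Sigma+O(\alpha^2).$$

## 6 Conclusions

We have described the dual solution selected by the asynchronous dual proximal gradient. When the node multipliers are unique, the limit prices are an electrical flow determined by the data, plus a centered circulation produced by the timers. The size of the circulation is governed by the initial duality gap. Its law can be singular on a small network, and it becomes Gaussian on large networks with i.i.d. data.

Two cases remain open. When the node multipliers are not unique, Theorem 3.3 bounds their fluctuations, but we do not identify their law. Section 4 also excludes random constraints that have no almost surely common point.

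## Appendix A. Inequalities for randomized coordinate descent

The results below are essentially those of [7], [9]. We include proofs because we need arbitrary comparison points.

Let $\Gamma(y)=\Phi(y)+\sum_{i=1}^n\psi_i(y_i)$, with $n\ge2$, have a minimizer, and let $\Gamma(y_0)<\infty$. The $\psi_i$ are proper, closed and convex. The function $\Phi$ is convex and differentiable, and for every $s$ supported on a single block,
$$\Phi(y+s)\le\Phi(y)+\nabla\Phi(y)^Ts+\tfrac12\|s\|_\alpha^2. \tag{A.1}$$
Let $\Delta_i$ be supported on block $i$, where it equals $\mathbf{prox}_{\alpha_i\psi_i}(y_i-\alpha_i\nabla_i\Phi(y))-y_i$. Put $\eta_i=\Gamma(y)-\Gamma(y+\Delta_i)$. The randomized method adds $\Delta_i$ for a uniformly chosen $i$. The synchronous method $\bar y\mapsto\bar y^+$ updates all blocks with step-sizes $\alpha_i/n$.

**Lemma A.1.** *For all $y,\bar y,u\in\operatorname{dom}\Gamma$,*
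$$\tfrac12\|\Delta_i\|_\alpha^2\le\eta_i, \tag{A.2}$$
$$\sum_i\Big(\langle y-u,\Delta_i\rangle_\alpha+\tfrac12\|\Delta_i\|_\alpha^2-\eta_i\Big)\le\Gamma(u)-\Gamma(y), \tag{A.3}$$
$$\tfrac n2\Big(\|\bar y^+-u\|_\alpha^2-\|\bar y-u\|_\alpha^2\Big)\le\Gamma(u)-\Gamma(\bar y^+). \tag{A.4}$$

*Proof.* Identify $\Delta_i$ with its nonzero block. The vector $-\nabla_i\Phi(y)-\Delta_i/\alpha_i$ is a subgradient of $\psi_i$ at $y_i+\Delta_i$. Adding the subgradient inequality at $u_i$ to (A.1) gives
$$\langle y-u,\Delta_i\rangle_\alpha+\tfrac12\|\Delta_i\|_\alpha^2-\eta_i\le\nabla_i\Phi(y)^T(u_i-y_i)+\psi_i(u_i)-\psi_i(y_i).$$
The choice $u=y$ gives (A.2). Summing over $i$ and using convexity of $\Phi$ gives (A.3).

Any $s$ is the average of the $n$ single-block vectors with blocks $ns_i$. By convexity, (A.1) therefore holds for all $s$ with $n\|s\|_\alpha^2$ in place of $\|s\|_\alpha^2$. Repeating the argument with a single block and this norm gives (A.4). ∎

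**Lemma A.2.** *For every $u\in\operatorname{dom}\Gamma$,*
$$\mathrm E\Gamma(y(t))-\Gamma(u)\le\frac n{n+t}\Big(\tfrac12\|y_0-u\|_\alpha^2+\Gamma(y_0)-\Gamma(u)\Big). \tag{A.5}$$
*Almost surely, $\Gamma(y(t))$ decreases to $\Gamma^\star$ and $y(t)$ converges to a minimizer. The same holds for $\bar y(t)$.*

*Proof.* Let $W_t=\frac12\|y(t)-u\|_\alpha^2+\Gamma(y(t))-\Gamma(u)$. By (A.3), the conditional mean of $W_{t+1}$ is at most $W_t-\frac1n(\Gamma(y(t))-\Gamma(u))$. The sequence $c_t=\mathrm E\Gamma(y(t))-\Gamma(u)$ is nonincreasing, so $c_t\le\mathrm EW_t\le W_0-tc_t/n$. This is (A.5). Together with (A.2), it shows that $\Gamma(y(t))\downarrow\Gamma^\star$ almost surely.

If $u$ is a minimizer, $W_t$ is a nonnegative supermartingale, so $\|y(t)-u\|_\alpha$ converges almost surely. This holds simultaneously on a countable dense set of minimizers, and hence for all minimizers. The bounded sequence $y(t)$ has a cluster point, which is a minimizer by lower semicontinuity and is therefore its limit.

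For $\bar y(t)$, (A.4) shows that the distance to each minimizer is nonincreasing and that the cost gaps are summable. The same conclusion follows. ∎
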